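# The Optimal Budget of a Quadratic Prediction Market under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what it costs to keep the trades in a prediction market private. We consider fee-free markets with quadratic trading costs and price sensitivity $\lambda$, in which each of $T$ participants trades once. Suppose the payoff vectors of the $d$ securities form a compact set of diameter $D$ and Gaussian width $w$. For $\epsilon\le1$ and $T\ge\max\{2,d/\epsilon,1/\epsilon^2\}$, we show that the least worst-case expected loss of an $(\epsilon,0)$-differentially private market is, up to universal constants,

$$\frac{w^2+D^2\log T}{\lambda\epsilon}.$$

The lower bound covers every rule for setting prices. The upper bound holds against adaptive traders and does not depend on $d$. It therefore extends to quadratic kernel markets whose Gaussian process has a finite expected supremum.

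## 1 Introduction

A firm that wants a forecast can buy one by subsidizing a market. It posts a prediction $p_t$, lets a participant replace it by $q_t$, and pays for the improvement once the outcome $z$ is known. With squared loss, the total payment is

$$\frac1{2\lambda}\sum_{t=1}^T\Big(\|z-p_t\|^2-\|z-q_t\|^2\Big).\tag{1}$$

If each report becomes the next prediction, this sum telescopes and the firm's cost is bounded [9, 1]. The same step publishes every report.

Waggoner, Frongillo, and Abernethy [15] proposed such markets as a way to purchase sensitive data, and asked for three things at once:

1. The market should aggregate information on a small *budget*.
2. Participants should have the right *incentives*, earning the value of what they contribute.
3. The prices should preserve each participant's *privacy*.

Their mechanism adds correlated noise to the market state. Cummings, Pennock, and Vaughan [4] showed that traders can profit from this noise, so that a broad class of noisy cost-function markets cannot be both private and of bounded loss. Frongillo and Waggoner [8] recovered a bounded loss by charging a fee $\alpha$ per trade. Their budget is $\tilde O(d/(\alpha\epsilon))$ times the non-private one, and the fee deters anyone whose belief is within about $\alpha$ of the price. Nakamura [12] recently computed the subsidy caused by particular noise channels in classical models of trading. These works leave open the least budget at which a market can keep both exact incentives and privacy.

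We answer this question for the payments (1) and pure differential privacy. Without privacy, the budget is determined by the diameter of the set of outcomes. With privacy, and at least $\max\{2,d/\epsilon,1/\epsilon^2\}$ participants, it is determined by the *Gaussian width* of that set, plus a term logarithmic in $T$. The bounds match up to universal constants for each individual set of securities.

The width has appeared in related upper bounds. The supremum of a Gaussian process enters the sketch of a kernel market with fees in [8]. Nikolov [13], building on Błasiok et al. [3], bounds the sample complexity of privately releasing one mean by the squared width. The instance-by-instance bounds of [3, 13] are tight up to factors that depend on the accuracy.

Our problem differs in two respects. The mechanism must withstand traders who observe its noise and bet against it with trades of any size. The lower bound must capture the full width, whereas packing arguments see one scale at a time.

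## 2 Markets and Their Budgets

We first describe a template that fixes the payments and leaves the prices to the designer. We then state the optimal budget and its consequences for purchasing data. Longer proofs are in the appendix.

### 2.1 The General Template

We identify an outcome with its vector of security payoffs. These vectors form a compact set $\mathcal Z\subset\mathbb R^d$ with convex hull $K$, Euclidean diameter $D>0$, and Gaussian width

$$w=\mathbb E\max_{z\in\mathcal Z}\langle g,z\rangle,\qquad g\sim N(0,I).$$

---

**Mechanism 1:** The Quadratic Market Template

---

**for** $t=1,\dots,T$ **do**
&emsp;MARKET posts a price $p_t\in K$, by any randomized rule applied to the past
&emsp;PARTICIPANT $t$ confidentially buys any bundle $x_t\in\mathbb R^d$

MARKET observes $z\in\mathcal Z$
Each PARTICIPANT $t$ receives $\pi_t(z)=\langle x_t,z-p_t\rangle-\frac\lambda2\|x_t\|^2$

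---

The *price sensitivity* $\lambda>0$ is the rate at which a participant's marginal price moves as she buys. With $q_t=p_t+\lambda x_t$, her payment is the $t$th term of (1), and we say that she *reports* $q_t$. Her expected payment is uniquely maximized by reporting her expectation of $z$. She expects a positive profit whenever that expectation differs from $p_t$. Every market in the template is thus exactly incentive-compatible for risk-neutral participants who trade once.

**Privacy.** A *strategy* for participant $t$ is a measurable map from $(p_1,\dots,p_t)$ to $x_t$. The market is *$\epsilon$-private* if, for any two strategy profiles $s,s'$ that differ in one participant and any measurable $E$,

$$\Pr_s[(p_1,\dots,p_T)\in E]\le e^\epsilon\Pr_{s'}[(p_1,\dots,p_T)\in E].$$

This is $(\epsilon,0)$-differential privacy for participants who react to prices. The others' payments reveal nothing further, since they depend only on the prices, their own trades, and $z$.

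**Budget.** Following [4, 8], the *budget* of a market is the supremum of $\mathbb E\sum_t\pi_t(z)$ over profiles and outcomes. The expectation is over the market's randomness. Randomized and colluding participants are covered by conditioning on their coins. We write $B^*$ for the infimum of the budgets of $\epsilon$-private markets.

### 2.2 The Optimal Budget

Without privacy the optimal budget is $\Theta(D^2/\lambda)$ [1]. Our main result is its private counterpart.

**Theorem 1.** *There are universal constants $c_1,c_2>0$ such that, for every compact $\mathcal Z\subset\mathbb R^d$, every $\lambda>0$ and $\epsilon\in(0,1]$, and every $T\ge\max\{2,d/\epsilon,1/\epsilon^2\}$,*

$$c_1\,\frac{w^2+D^2\ln T}{\lambda\epsilon}\ \le\ B^*\ \le\ c_2\,\frac{w^2+D^2\ln T}{\lambda\epsilon}.$$

The theorem follows from Theorems 2 and 3 below. The upper bound holds for all $T\ge2$. Since $w^2\le D^2\min\{d,2\ln|\mathcal Z|\}$, the cost of privacy at a fixed diameter is at most logarithmic in the number of outcomes, however many securities are offered.

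**Examples.** For $T$ as in the theorem:

- For $d$ unrelated binary events, take $\mathcal Z=\{0,1\}^d/\sqrt d$. Then $w^2=d/(2\pi)$ and $\lambda\epsilon B^*=\Theta(d+\log T)$.
- For bets on the positions of $n\ge2$ candidates, take the permutation matrices divided by $\sqrt n$. Greedy assignment and the cardinality bound give $w^2=\Theta(n\log n)$. So $\lambda\epsilon B^*=\Theta(n\log n+\log T)$, although there are $n^2$ securities.

**Other trading costs.** The upper bound persists if trades cost more than in Mechanism 1, and the lower bound persists if they cost less. In particular, the lower bound applies to every fee-free cost-function market with prices in $K$ and $\nabla^2C\preceq\lambda I$, whatever noise is added to its state. The proof only uses trades of norm at most $D/\lambda$. If trades are capped at norm $a$, as in [15], it therefore holds with $\lambda$ replaced by $\max\{\lambda,D/a\}$.

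### 2.3 Nonparametric Markets

The template makes sense for a compact subset $\mathcal Z$ of any Hilbert space. Here $K$ is the closed convex hull and $w$ is the supremum of the widths of finite subsets. The upper bound holds in this generality.

**Key special case: kernel scores.** Let $\kappa$ be a continuous kernel on a compact space of examples, and let $\mathcal Z=\{\kappa(y,\cdot)\}$ in its reproducing kernel Hilbert space. A trade is then a function that pays its value at the test example, and (1) is a kernel scoring rule [16]. The width is the expected supremum of the Gaussian process with covariance $\kappa$, which is the process used as noise in [15]. When it is finite, we obtain pure privacy with no fee, no limit on price queries, and no need for finitely many labels. By Theorem 3(b), the budget is optimal up to constants once $\ln T\ge w^2/D^2$ and $T\ge\max\{2,\epsilon^{-2}\}$.

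**Buying data points.** Suppose participant $t$ holds a sample $z_t$, and that the samples and the test outcome are i.i.d. with mean $\bar z$. As in [15], the market can offer a standard bundle, here $x_t=(s/\lambda)(z_t-p_t)$. If everyone buys it, then

$$\lambda\,\mathbb E\pi_t\ge s\,\mathbb E\|p_t-\bar z\|^2-s^2D^2/2.$$

Let $\Lambda=c_2(w^2+D^2\ln T)/\epsilon$, so that our market has budget at most $\Lambda/\lambda$. Summing over $t$ with $s=\sqrt{2\Lambda/T}/D$ shows that the average price $\bar p$ satisfies

$$\mathbb E\|\bar p-\bar z\|^2\le D\sqrt{2\Lambda/T}.$$

This bound on the excess risk tends to zero and does not involve $\lambda$. Choosing $\lambda=\Lambda/B$ attains it on any prescribed budget $B$.

## 3 Protecting Privacy at the Optimal Budget

Each trade pays the market a premium of $\frac\lambda2\|x_t\|^2$ over the posted price. We arrange for these premiums to cover the recurring costs of privacy, which come from adding noise and from delaying price updates. The difficulty is that a tiny trade pays a tiny premium, while the size of a trade must itself stay private.

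In Sections 3.1 and 3.2 we work in $\mathbb R^d$ with $\lambda=D=1$ and $0\in K$. The general case follows by translating, dividing outcomes by $D$, and dividing trades by $D/\lambda$. This divides payments by $D^2/\lambda$.

### 3.1 Tools

**Tool 1: A cost function with a small Laplacian.** Price sensitivity bounds the largest eigenvalue of a cost function's Hessian. The expected cost of isotropic noise depends instead on the trace. Write $h(\theta)=\max_{z\in K}\langle\theta,z\rangle$.

**Lemma 1.** *For any $\mu,\eta>0$ there is a convex, twice continuously differentiable $C:\mathbb R^d\to\mathbb R$ with*

$$\nabla C\in K,\qquad\nabla^2C\preceq\mu I,\qquad\operatorname{tr}\nabla^2C\le\eta,\qquad h-\frac1{2\mu}\le C\le h+\frac{2w^2}\eta.$$

We smooth by a Gaussian, as in [2], and draw its variance from an exponential distribution. Similar potentials arise in prediction with a geometric horizon [11].

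**Tool 2: An unbiased private sum.** Fix $b>0$ and a batch $x_1,\dots,x_n$ of nonzero trades of norm at most $a$, with sum $S$. The batch may be empty. Let $\mathrm{Lap}(b)$ denote the Laplace distribution of scale $b$. We *release* the batch as follows.

1. Draw $Y\sim\mathrm{Lap}(b)$ and set $k=\max\{1,\lceil(n+Y)/b\rceil\}$.
2. Draw a $d\times k$ standard Gaussian matrix $G$. Independently draw $\xi\in\mathbb R^k$ with density proportional to $e^{-\|\xi\|/(ab)}$.
3. With $\chi_k$ the mean length of a standard Gaussian vector in $\mathbb R^k$, set

$$u=\xi+\sum_{i=1}^n\|x_i\|\frac{G^\top x_i}{\|G^\top x_i\|},\qquad\hat S=\frac{Gu}{\chi_k}.$$

Combining a random projection with the noise of [10] is due to Nikolov [13], and the normalization resembles that of [5]. Here the dimension $k$ adapts privately to the size of the batch.

**Lemma 2.** *The error $\Delta=\hat S-S$ has mean zero. For $C$ as in Lemma 1 and every $\theta$,*

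$$\mathbb E\,C(\theta\pm\Delta)-C(\theta)\le150\,a^2\big(\mu n^2+\eta b(n+b)\big).$$

**Tool 3: Reference prices.** We sort trades into classes by size and release a class when a noisy count says it is full. This is the private partitioning technique of [7].

Counting alone is not enough. A coalition could make a few large purchases, raise the price through tiny trades while those purchases wait in their batch, and then sell. We therefore also release class $j$ whenever the price $p$ strays from a *reference price* $r_j$.

Such a release may contain no trades, so premiums cannot pay for its noise. We pay for it by arbitrage. Regard $r_j$ as the price of an auxiliary quadratic market maker owned by the designer. Buying the bundle $b(p-r_j)$ from it and selling that bundle to $C$ moves $r_j$ to $p$ and earns about $\frac b2\|p-r_j\|^2$. Each auxiliary market maker needs a subsidy of only $O(b)$.

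### 3.2 Mechanism and Results

Mechanism 2 combines the three tools. In it, $n_j$ is the number of trades in batch $j$, and $\hat S_j$ is a fresh release of that batch with $a=a_j$. The variables $\nu_{t,j}$ and $\rho_j$ are independent $\mathrm{Lap}(b)$ draws.

---

**Mechanism 2:** The Private Market

---

Parameters: $b=8/\epsilon$, $L=\lceil\log_2T\rceil+1$, $m=24bL$, $c=2^{-24}$, and $a_j=2^{2-j}$ for $j=1,\dots,L$
MARKET takes $C$ from Lemma 1 with $\mu=c/m$ and $\eta=c/b$
MARKET sets $\theta=0$ and $p=\nabla C(0)$; each class $j$ gets an empty batch, $r_j=p$, and a draw of $\rho_j$

**for** $t=1,\dots,T$ **do**
&emsp;MARKET posts $p_t=p$ and PARTICIPANT $t$ buys $x_t$
&emsp;**if** $a_j/2<\|x_t\|\le a_j$ for some $j$ **then** add $x_t$ to batch $j$
&emsp;$A\leftarrow\{j:n_j+\nu_{t,j}\ge m/2+\rho_j\}$ &emsp;(these classes raise an *alarm*)
&emsp;**while** $A\ne\emptyset$ **do** &emsp;(each pass is a *settlement*)
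&emsp;&emsp;$\theta\leftarrow\theta+\sum_{j\in A}\big(\hat S_j-b(p-r_j)\big)$
&emsp;&emsp;**for** $j\in A$: set $r_j\leftarrow p$, empty batch $j$, and redraw $\rho_j$
&emsp;&emsp;$p\leftarrow\nabla C(\theta)$
&emsp;&emsp;$A\leftarrow\{j:\|p-r_j\|>a_j/32\}$ &emsp;(these classes are *stale*)

MARKET observes $z$ and pays every participant as in Mechanism 1

---

**Theorem 2.** *Let $\epsilon\in(0,1]$ and $T\ge2$. Mechanism 2, rescaled to general $D$ and $\lambda$, terminates almost surely and is $\epsilon$-private. For every strategy profile,*

$$\mathbb E\max_{z\in\mathcal Z}\sum_{t=1}^T\pi_t(z)=O\!\left(\frac{w^2+D^2\ln T}{\lambda\epsilon}\right)$$

*with a universal constant. The same guarantees are attainable for every compact subset of a Hilbert space with $w<\infty$.*

The maximum is inside the expectation, so the bound holds even if the outcome is chosen after the market closes.

### 3.3 Matching Lower Bounds

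**Theorem 3.** *Let $\epsilon\in(0,1]$. The budget $B$ of every $\epsilon$-private market in the template satisfies the following.*

*(a) If $\mathcal Z\subset\mathbb R^d$, then $B\ge\dfrac{w^2}{24\lambda(\epsilon+d/T)}$.*

*(b) In any dimension, if $T\ge\max\{2,\epsilon^{-2}\}$, then $B\ge\dfrac{D^2\ln T}{1792\,\lambda\epsilon}$.*

The participants in both proofs either report correct Bayesian beliefs or abstain, so the cost arises even without manipulation. Part (b) adapts the lower bound for continual counting [6]. It shows that no pricing rule in the template has a budget bounded in $T$ at fixed $\lambda$ and $\epsilon$.

Part (a) rests on the fact that private prices lag behind beliefs. A *private tracker* is a randomized algorithm that reads $q_1,\dots,q_T\in K$, outputs $p_t\in K$ before reading $q_t$, and is $(\epsilon,0)$-differentially private with respect to each $q_t$.

**Lemma 3.** *For every compact $\mathcal Z\subset\mathbb R^d$ there is a martingale $q_1,\dots,q_T$ in $K$, with $q_T\in\mathcal Z$, on which every private tracker satisfies*

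$$\mathbb E\sum_{t=1}^T\|q_t-p_t\|^2\ge\frac{w^2}{12(\epsilon+d/T)}.$$

This is an analogue, for arbitrary convex sets, of bounds on tracking a Gaussian source over a channel of limited rate [14]. It also shows that the choice of scoring rule matters a great deal under privacy.

**Corollary 1.** *Consider $N\ge2$ mutually exclusive outcomes, $\epsilon\in(0,1]$, and $T\ge N/\epsilon$. The Brier score admits an $\epsilon$-private market with budget $O(\log(NT)/\epsilon)$. Every $\epsilon$-private market that posts distributions $p_t$, accepts any report $q_t$, and pays $\ln(q_t(y)/p_t(y))$ on outcome $y$ has budget $\Omega(N/\epsilon)$.*

## Discussion

For quadratic trading costs and pure privacy, Theorem 1 settles the tradeoff among the three goals of [15], up to constants, once $T\ge\max\{2,d/\epsilon,1/\epsilon^2\}$. It has three consequences for design.

- **Fees can be removed.** Exact incentives are compatible with a budget logarithmic in $T$, and this growth is necessary.
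- **Width measures cost.** Adding securities is expensive only to the extent that it increases the width or the diameter.
- **The scoring rule matters.** At $T=\lceil N/\epsilon\rceil$ and fixed $\epsilon$, a private logarithmic market costs exponentially more than a private quadratic one.

Our lower bounds concern $\delta=0$, and we do not determine the optimal budget under $(\epsilon,\delta)$-privacy. We have not optimized the constants, which are very large, or addressed the cost of computing $\nabla C$. It would be interesting to find the corresponding formula for the conditional exponential-family markets of [15].

## Appendix A: Proofs for the Tools

In this appendix $D=1$ and $0\in K$, so every point of $K$ has norm at most one.

### A.1 Proof of Lemma 1

Let $Q(\theta)=\max_{p\in K}\{\langle\theta,p\rangle-\|p\|^2/(2\mu)\}$. This function is convex. Its gradient is the projection of $\mu\theta$ onto $K$, which is $\mu$-Lipschitz. Also

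$$h-\tfrac1{2\mu}\le Q\le h,\qquad Q(\theta+v)\le Q(\theta)+h(v).$$

Put $Q_\tau(\theta)=\mathbb E\,Q(\theta+\sqrt\tau g)$ and $s=(2w/\eta)^2$, and define

$$C(\theta)=\int_0^\infty s^{-1}e^{-\tau/s}Q_\tau(\theta)\,d\tau.$$

For $\tau>0$, the function $Q_\tau$ is smooth, with gradient in $K$ and Hessian between $0$ and $\mu I$. By dominated convergence, $C$ is twice continuously differentiable with the same two properties. Jensen's inequality gives $0\le Q_\tau-Q\le w\sqrt\tau$, and hence

$$0\le C-Q\le w\sqrt s=2w^2/\eta.$$

Finally, $\partial_\tau Q_\tau=\frac12\operatorname{tr}\nabla^2Q_\tau$. Integrating by parts,

$$\operatorname{tr}\nabla^2C=\frac2s(C-Q)\le\frac{2w}{\sqrt s}=\eta.\qquad\blacksquare$$

We record some facts about the Bregman divergence

$$f_\theta(v)=C(\theta+v)-C(\theta)-\langle\nabla C(\theta),v\rangle.$$

It is convex and nonnegative in $v$, and

$$f_\theta(v)\le\tfrac\mu2\|v\|^2,\qquad\|\nabla C(\theta+v)-\nabla C(\theta)\|^2\le2\mu f_\theta(v),\qquad\mathbb Ef_\theta(\sigma g)\le\tfrac12\eta\sigma^2.\tag{2}$$

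The first two are standard for convex functions with a $\mu$-Lipschitz gradient. The third follows from the heat equation and the trace bound. The second implies that $\sqrt{f_\theta}$ is $\sqrt{\mu/2}$-Lipschitz.

### A.2 Proof of Lemma 2

Condition on $k$. For a unit vector $x$, the vector $y=G^\top x$ is standard Gaussian and $\mathbb E[G\mid y]=xy^\top$. Hence $\mathbb E[Gy/\|y\|]=\chi_kx$. Since also $\mathbb E\,G\xi=0$, we have $\mathbb E\Delta=0$. It remains to bound $\mathbb Ef(\pm\Delta)$, where $f=f_\theta$.

We use $\chi_k^2\ge k/2$. This holds because $\chi_1^2=2/\pi$ and the length of a standard Gaussian vector has variance at most one.

Let $R=na$ and $v=u-\xi$, so that $\|S\|,\|v\|\le R$. By convexity,

$$3f(\pm\Delta)\le f(\mp3S)+f(\pm3G\xi/\chi_k)+f(\pm3Gv/\chi_k).$$

The first term is at most $\frac92\mu R^2$.

For the second term, $G\xi$ is an isotropic Gaussian given $\xi$, and $\mathbb E\|\xi\|^2=k(k+1)a^2b^2$. By (2), its mean is at most $18\eta ka^2b^2$.

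In the third term $v$ depends on $G$. Take a $\frac12$-net $\mathcal N$ of the unit sphere of $\mathbb R^k$ with $|\mathcal N|\le5^k$. The unit ball lies in $2\operatorname{conv}\mathcal N$. By convexity, the third term is at most $\max_{e\in\mathcal N}F_e^2$, where

$$F_e=\sqrt{f(\sigma Ge)},\qquad\sigma=6R/\chi_k.$$

Each $Ge$ is a standard Gaussian vector, so $\mathbb EF_e\le\sigma\sqrt{\eta/2}$. Gaussian concentration for Lipschitz functions and a union bound give, for $r\ge0$,

$$\Pr\Big[\max_eF_e>\sigma\sqrt{\eta/2}+\sigma\sqrt{\mu(k\ln5+r)}\Big]\le e^{-r}.$$

Consequently,

$$\mathbb E\max_eF_e^2\le\sigma^2\eta+2\sigma^2\mu(k\ln5+1)\le72\eta R^2/k+432\mu R^2.$$

Adding the three terms,

$$\mathbb E[f(\pm\Delta)\mid k]\le a^2\big(146\mu n^2+6\eta kb^2+24\eta n^2/k\big).$$

Let $Y_+$ and $Y_-$ be the positive and negative parts of $Y$, each of mean $b/2$. From $k\le1+(n+Y_+)/b$ we get $\mathbb Ek\le n/b+3/2$. From $n\le kb+Y_-$ we get $\mathbb E[n/k]\le3b/2$. Therefore

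$$\mathbb Ef(\pm\Delta)\le a^2\big(146\mu n^2+\eta b(42n+9b)\big).\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

Until B.4 we work in $\mathbb R^d$ with $\lambda=D=1$ and $0\in K$. Fix a strategy profile.

We draw the alarm noise in advance, as $2TL$ independent variables $\nu_{t,j}$ and $\rho_{t,j}$. A fresh $\rho_j$ that is first used in round $t$ takes the value $\rho_{t,j}$. These variables are independent of the randomness in the releases. In B.1 we hold them fixed at arbitrary values.

### B.1 One Settlement, and Termination

Consider a settlement of the set $A$ that starts at state $\theta$ and price $p$ and ends at state $\theta'$. Let $S_j$ be the sum of batch $j$, and let $e_j=p-r_j$ before the update. With sums over $j\in A$, define

$$S=\sum S_j,\qquad\Delta=\sum(\hat S_j-S_j),\qquad V=\sum n_ja_j^2,\qquad U=\sum\|e_j\|^2.$$

Let $\beta=f_\theta(\theta'-\theta)$. We use the potential

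$$\Psi=C(\theta)+\frac b2\sum_{j=1}^L\|r_j\|^2.$$

Since $\frac12(\|p\|^2-\|r_j\|^2)-\langle p,e_j\rangle=-\frac12\|e_j\|^2$, the settlement changes it by exactly

$$\Psi'-\Psi=\langle S+\Delta,p\rangle-\tfrac b2U+\beta.\tag{3}$$

Call the settlement *regular* if every $j\in A$ has $n_j\le m$ and either is stale or has $n_j\ge b$.

**Claim.** *For a regular settlement, conditionally on the past and for every $\vartheta\in\mathbb R^d$,*

$$\mathbb E\,C(\vartheta-\Delta)-C(\vartheta)\le\frac{V+bU}{100},\qquad\mathbb E\beta\le\frac{V+bU}{100}.\tag{4}$$

*Proof.* Regularity gives $ba_j^2\le n_ja_j^2+1024\,b\|e_j\|^2$ for $j\in A$. The releases are independent, so we may apply Lemma 2 to them one at a time. Using $\mu m=\eta b=c$,

$$\mathbb E\,C(\vartheta\pm\Delta)-C(\vartheta)\le150c\sum_{j\in A}a_j^2(2n_j+b)\le150c\,(3V+1024\,bU).\tag{5}$$

Next, with both indices ranging over $A$,

$$\|S\|^2\le2\sum_jn_ja_j\sum_{i\ge j}n_ia_i\le4mV.$$

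Let $v=S-b\sum_je_j$. By (2),

$$f_\theta(v)\le\mu\|S\|^2+\mu b^2LU\le c(4V+bU).$$

Since $\mathbb E\Delta=0$,

$$\mathbb E\beta=f_\theta(v)+\mathbb E\,C(\theta+v+\Delta)-C(\theta+v)\le c\,(454V+153601\,bU).$$

As $153601c<1/100$, this and (5) prove the claim. ∎

At most $T$ settlements are caused by alarms, and at most $T$ contain a trade. The expected increase of $\Psi$ in each of these is bounded by a constant depending only on the parameters.

Every other settlement involves only stale, empty classes, so it is regular with $V=0$. By (3) and (4), it decreases $\Psi$ in expectation by at least $bU/4\ge b(a_L/32)^2/4$.

Also $\Psi\ge-1/(2\mu)$, because $h\ge0$. Applying these bounds to the first $M$ settlements and letting $M\to\infty$ shows that the total number of settlements has finite expectation. In particular, the mechanism terminates almost surely.

Each quantity that we sum over settlements below has a uniformly bounded conditional absolute mean. We may therefore replace it by its conditional mean when taking the expectation of the sum.

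### B.2 Privacy

Let the *record* of a run list, in order, all alarm bits and the triple $(k,G,u)$ of every release. The record determines the prices, so it suffices to prove that the record is private. A record and a profile together determine all trades and batches.

An *epoch* of class $j$ runs from the start of the market, or from a settlement of $j$, through the next settlement of $j$ or the close. We take densities with respect to counting measure for the bits and $k$, Gaussian measure for $G$, and Lebesgue measure for $u$.

Apply the chain rule and integrate out each epoch's own $\rho_j$. The density of a record is then a product, over all epochs, of three factors:

1. the probability of the epoch's alarm bits, given its sequence of counts;
2. the probability of $k$, given the final count;
3. the density of $u$, given $k$, $G$, and the batch.

The last two factors are absent for an unfinished epoch.

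Compare our profile with the one in which participant $t$ always buys $0$. At a fixed record, all other trades agree. So the densities differ in at most one epoch, whose batch has one additional trade.

In that epoch, the second factor changes by a ratio of at most $e^{1/b}$, since $n$ changes by one. So does the third, since the center of $u$ moves by at most $a_j$.

For the first factor, each count rises by zero or one, and only the last test in the epoch can raise an alarm. Take noise values that produce the given bits without the trade. Add one to $\rho_j$, and add one to the $\nu$ of the alarm if there is one. The result produces the same bits with the trade. In the other direction, it suffices to add one to the $\nu$ of the alarm. So this factor changes by a ratio of at most $e^{2/b}$.

The total ratio is at most $e^{4/b}=e^{\epsilon/2}$ in either direction. Comparing each of two strategies with the zero strategy proves $\epsilon$-privacy.

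### B.3 Budget

Call the alarm noise *good* if all $2TL$ variables have absolute value at most $m/8=3bL$. This fails with probability at most $2TLe^{-3L}\le2/T$. Every payment is at most $\frac12\|z-p_t\|^2\le\frac12$, so failure contributes at most $1$ to the expected loss.

From now on, fix good values. An alarm then implies $n_j\ge m/4\ge b$, and the absence of an alarm implies $n_j<3m/4$. Hence $n_j\le m$ at all times, and every settlement is regular.

**Trades that are never settled.** A trade belonging to no class has norm above $2$ or at most $1/T$. The former lose money, and the latter earn at most $1$ in total. Trades still in a batch at the close earn at most $m\sum_ja_j\le4m$.

**The cost of delay.** From here on, a subscript $i$ refers to the $i$th settlement, and $p^{(i)}$ is the price at its start. Let $\delta_i=\|p^{(i)}-p^{(i-1)}\|$, with $\delta_1=0$ and $\beta_0=0$. By (2), $\delta_i^2\le2\mu\beta_{i-1}$.

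Every settlement includes all classes that are stale at its start. So after settlement $i-1$, every $r_j$ is within $a_j/32$ of $p^{(i-1)}$. At the start of settlement $i$ we therefore have

$$\|p^{(i)}-r_j\|\le a_j/32+\delta_i.$$

This also holds for $i=1$, when $r_j=p^{(1)}$.

A trade $x_t$ of class $j$ is made when no class is stale, and $r_j$ does not change until that trade is settled. If this happens in settlement $i$, then $\|p^{(i)}-p_t\|\le a_j/16+\delta_i$. Summing over the trades of settlement $i$,

$$\sum_t\langle x_t,p^{(i)}-p_t\rangle\le\frac3{32}V_i+m\delta_i\sum_{j:\,a_j<32\delta_i}a_j\le\frac3{32}V_i+64m\delta_i^2\le\frac3{32}V_i+\beta_{i-1}.$$

The same trades pay premiums $\sum_t\frac12\|x_t\|^2\ge V_i/8$. Thus, for every $z$,

$$\sum_t\pi_t(z)\le1+4m+\sum_i\Big(\langle S_i,z-p^{(i)}\rangle+\beta_i-\frac{V_i}{32}\Big).\tag{6}$$

**The released trades.** Each $e_j$ is the increment of $r_j$, so

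$$\sum_i(S_i+\Delta_i)=\theta^{\rm end}+b\sum_j(r_j^{\rm end}-p_1).$$

The inner product of this vector with $z$ is at most $h(\theta^{\rm end})+bL\le\Psi^{\rm end}+\frac1{2\mu}+bL$. Initially $\Psi\le2w^2/\eta+bL/2$. Summing (3) gives

$$\sum_i\langle S_i+\Delta_i,z-p^{(i)}\rangle\le\frac{2w^2}\eta+\frac1{2\mu}+\frac32bL+\sum_i\Big(\beta_i-\frac b2U_i\Big).\tag{7}$$

**The noise.** For every $z$,

$$-\sum_i\langle\Delta_i,z-p^{(i)}\rangle\le C\Big(-\sum_i\Delta_i\Big)+\frac1{2\mu}+\sum_i\langle\Delta_i,p^{(i)}\rangle.\tag{8}$$

The last sum has mean zero. Applying the first inequality of (4) along the partial sums gives

$$\mathbb E\,C\Big(-\sum_i\Delta_i\Big)\le\frac{2w^2}\eta+\mathbb E\sum_i\frac{V_i+bU_i}{100}.$$

**The total.** The right sides of (7) and (8) do not depend on $z$. Insert their sum into (6), take expectations, and bound the two copies of $\beta_i$ by (4). We obtain

$$\mathbb E\max_z\sum_t\pi_t(z)\le1+4m+\frac{4w^2}\eta+\frac1\mu+\frac32bL+\mathbb E\sum_i\Big[\Big(\frac3{100}-\frac1{32}\Big)V_i+\Big(\frac3{100}-\frac12\Big)bU_i\Big].$$

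The final sum is nonpositive. The remaining terms are $O(b(w^2+L))=O((w^2+\ln T)/\epsilon)$, as required.

### B.4 Hilbert Spaces

Return to general $D$ and $\lambda$. Take a finite $(D/\sqrt T)$-net $\mathcal Z'\subset\mathcal Z$ with at least two points. Its width and diameter are at most $w$ and $D$.

Set prices by Mechanism 2 for $\mathcal Z'$ with sensitivity $\lambda/2$, giving it the projection $x_t'$ of each trade onto the span of $\mathcal Z'$. These prices are $\epsilon$-private.

For $z\in\mathcal Z$, let $z'$ be a nearest point of the net. Since $\langle x_t,z-z'\rangle\le\frac\lambda4\|x_t\|^2+\frac{D^2}{\lambda T}$,

$$\pi_t(z)\le\langle x_t',z'-p_t\rangle-\frac\lambda4\|x_t'\|^2+\frac{D^2}{\lambda T}.$$

Summing over $t$ adds only $D^2/\lambda$ to the finite-dimensional bound. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Lemma 3

Let $g_1,\dots,g_T$ be independent standard Gaussian vectors, with partial sums $\Gamma_t$. Let $X$ be a maximizer of $\langle\Gamma_T,\cdot\rangle$ over $\mathcal Z$, chosen as a measurable function of $\Gamma_T$. Define

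$$q_t=\mathbb E[X\mid g_1,\dots,g_t].$$

This is a martingale in $K$ with $q_T=X$, and $q_t$ is a function of $\Gamma_t$.

All sums below run over $T/2<t\le T$. Put $v_t=q_t-p_t$ and $\mathcal E=\mathbb E\sum\|v_t\|^2$.

The price $p_t$ is independent of $g_t$. By symmetry of the increments,

$$\mathbb E\langle q_t,g_t\rangle=\mathbb E\langle X,g_t\rangle=\frac1T\,\mathbb E\langle X,\Gamma_T\rangle=\frac w{\sqrt T}.$$

Hence

$$\mathbb E\sum\langle v_t,g_t\rangle\ge\frac{w\sqrt T}2.\tag{9}$$

We bound the same quantity from above by writing $g_t=\Gamma_t/t+\zeta_t$. Since $\sum\mathbb E\|\Gamma_t/t\|^2=\sum d/t\le d$, Cauchy–Schwarz gives

$$\mathbb E\sum\langle v_t,\Gamma_t/t\rangle\le\sqrt{d\,\mathcal E}.\tag{10}$$

The vector $\zeta_t$ is Gaussian with covariance $(1-1/t)I$. It is uncorrelated with $(\Gamma_t,\dots,\Gamma_T)$, and hence independent of it. That tuple determines $q_s$ for $s\ge t$ and $\zeta_s$ for $s>t$.

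For $\alpha>0$, let

$$F(g,p)=\exp\sum\Big(\alpha\langle q_t-p_t,\zeta_t\rangle-\frac{\alpha^2}2\|q_t-p_t\|^2\Big).$$

For any *fixed* sequence $p$, integrating out the $\zeta_t$ in increasing order of $t$ shows that $\mathbb E_gF(g,p)\le1$.

Let $P_0$ be the law of the tracker's output on some fixed input. Applying privacy $T$ times, its law on every input is at most $e^{\epsilon T}P_0$. Under the actual joint law of $g$ and $p$, we thus have $\mathbb EF\le e^{\epsilon T}$. Jensen's inequality gives

$$\mathbb E\sum\langle v_t,\zeta_t\rangle\le\inf_{\alpha>0}\Big(\frac{\alpha\mathcal E}2+\frac{\epsilon T}\alpha\Big)=\sqrt{2\epsilon T\,\mathcal E}.\tag{11}$$

Combining (9), (10), and (11),

$$\frac{w^2T}4\le\big(\sqrt d+\sqrt{2\epsilon T}\big)^2\mathcal E\le3(d+\epsilon T)\,\mathcal E.\qquad\blacksquare$$

### C.2 Proof of Theorem 3

**(a)** Let participant $t$ report $q_t$, that is, use the strategy $x_t=(q_t-p_t)/\lambda$. Changing one $q_t$ changes one strategy, so the market acts as a private tracker.

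Draw the reports from Lemma 3 and let the outcome be $q_T$. Each realization fixes a profile and an outcome, so the expected total payment is at most $B$. By (1) and the martingale property, this payment equals $\frac1{2\lambda}\mathbb E\sum_t\|q_t-p_t\|^2$. Lemma 3 gives the bound.

**(b)** Take $z_+,z_-\in\mathcal Z$ at distance $D$, with midpoint $o$. Form $n=\lfloor T/\ell\rfloor$ consecutive blocks of $\ell=\lceil\ln T/(8\epsilon)\rceil$ rounds. The assumptions give $\ell\le T^{5/8}$ and $e^{\epsilon\ell}\le eT^{1/8}$. Hence $n\ge T^{3/8}/2$ and $e^{\epsilon\ell}/n\le6$.

Call a block *active* if the sum of $\|p_t-o\|^2$ over its rounds is at least $\ell D^2/16$. Put

$$\gamma=\frac{32\lambda B}{\ell D^2}.$$

First let everyone report $o$. Averaging (1) over the two outcomes gives $\mathbb E\sum_t\|p_t-o\|^2\le2\lambda B$. The expected number of active blocks is then at most $\gamma$, so some block is active with probability at most $\gamma/n$. Fix that block.

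Now draw the outcome $z$ uniformly from $\{z_+,z_-\}$. Participants before the block report $o$, those in it report $z$, and later ones buy nothing. Later participants do not affect the block's prices. By privacy, the block is active with probability at most $e^{\epsilon\ell}\gamma/n\le6\gamma$.

The earlier participants have nonnegative expected profit, since their prices are independent of $z$. Those in the block earn $\frac1{2\lambda}\sum\|z-p_t\|^2\ge0$. If the block is inactive, the triangle inequality shows that they earn at least

$$\frac1{2\lambda}\Big(\frac{\sqrt\ell D}2-\frac{\sqrt\ell D}4\Big)^2=\frac{\ell D^2}{32\lambda}.$$

Therefore $\gamma\ge1-6\gamma$, and

$$B\ge\frac{\ell D^2}{224\lambda}\ge\frac{D^2\ln T}{1792\,\lambda\epsilon}.\qquad\blacksquare$$

### C.3 Proof of Corollary 1

The Brier market is Mechanism 1 with $\lambda=1/2$ and $\mathcal Z$ the standard basis of $\mathbb R^N$. Here $D^2=2$ and $w^2\le2\ln N$, so Theorem 2 gives the upper bound.

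For the logarithmic market, let $\mathcal Z=K$ be the set of distributions with all coordinates in $[\frac1{2N},\frac3{2N}]$. Pair up the coordinates of the uniform distribution and shift mass $\frac1{2N}$ within each pair toward the larger Gaussian coordinate. This shows that

$$w\ge\frac{\lfloor N/2\rfloor}{N\sqrt\pi}\ge\frac1{3\sqrt\pi}.$$

Draw the reports from Lemma 3 and draw the outcome from $q_T$. Participant $t$ then earns $\mathbb E\,\mathrm{KL}(q_t\|p_t)$ in expectation.

Obtain $\bar p_t$ by clipping the coordinates of $p_t$ to $[\frac1{2N},\frac3{2N}]$, and let $\tilde p_t$ be the Euclidean projection of $\bar p_t$ onto $K$. Then

$$\mathrm{KL}(q_t\|p_t)\ge\sum_y\Big(\sqrt{q_t(y)}-\sqrt{p_t(y)}\Big)^2\ge\frac N6\|q_t-\bar p_t\|^2\ge\frac N6\|q_t-\tilde p_t\|^2.$$

The sequence $\tilde p_t$ is the output of a private tracker. Lemma 3 with $d=N\le\epsilon T$ shows that the budget is at least $Nw^2/(144\epsilon)=\Omega(N/\epsilon)$. ∎
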